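\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{Interpretable meta-analysis of model performance\\ when no study records all the predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Validation studies often lack some predictors of the model being evaluated, so that none of them can compute its predictions. We determine what such studies reveal about the performance of an additive risk score in a target population, with no model for the outcome. Suppose the score has independent components and every $k$ of them are recorded together in some study. Then the area under the curve (AUC) is identified to within $\{1+2\cos(\pi/7)\}^{-k/2}$, up to powers of $k$, and this base is sharp. Sensitivity can remain undetermined to order $k^{-1/2}$. If each study records each component with probability $\rho$, and there are enough studies, then the AUC can be estimated at the parametric rate, up to a logarithm and uniformly in the number of predictors, if and only if $\rho\ge 1/2$. For every $\rho<1$, the worst-case error for sensitivity decreases at best logarithmically. Exponentially accurate identification and nearly parametric estimation of the AUC also hold for a class of dependent predictors that includes normal ones.
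\end{abstract}

\section{Introduction}

A decision to use a prediction model should rest on its performance in the population where it will be used. Steingrimsson, Wen, Voter and Dahabreh \cite{source}, building on \cite{li}, showed how to estimate sensitivity, the AUC and related measures in such a target population by combining several studies with a sample of target covariates. Their estimators need the same complete set of covariates in every study, and they name systematically missing data as a remaining problem. This problem is severe for model evaluation. A study that omits a predictor cannot compute the prediction, and every study may omit a different one.

Existing approaches avoid the difficulty by assumption. Multilevel imputation \cite{jolani} relies on models for the missing predictors. The method of \cite{sysmiss} for treatment effects assumes that the missing covariates are independent of the outcome given the recorded ones. That is implausible for variables that were put in a model because they predict the outcome. Berrett \cite{berrett} gives an efficiency theory for general patterns of missingness, but it requires a complete data set of size comparable to the incomplete ones, and the dimension is fixed.

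The closest mathematical results come from other fields. Low-order marginals determine linear threshold functions only to polynomial accuracy \cite{dgjsv,bow}. They determine products of bounded functions to exponential accuracy when the total variance is small \cite{gkm}. In lossy population recovery, the probability of a binary string is estimable at the parametric rate exactly when at most half of the coordinates are erased \cite{psw}. We borrow Fourier and complex-analytic ideas from \cite{gkm,psw,kw}. To our knowledge, no guarantee of the kind below was available for the AUC.

Here we show that the AUC can be learned accurately without complete cases and without restrictions on how the outcome depends on the predictors. Theorem~\ref{thm:id} gives the exact exponential rate at which it becomes identified. Theorems~\ref{thm:est} and~\ref{thm:low} give an explicit estimator, with error free of the number of predictors, and a sharp threshold at one half for the fraction of predictors that studies must record. Theorem~\ref{thm:dep} treats dependent predictors. Sensitivity has none of these properties, so two measures that are treated alike under complete data behave very differently here.

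\section{Data and target parameters}

Let $X$ be the covariates and $Y$ a binary outcome. Expectations involving $(X,Y)$ refer to the target population. Write $P$ for the target law of $X$, $m(X)=\Pr[Y=1|X]$ for the true risk, and $\bar m=\E[m]$ for the prevalence. Apart from requiring $\eta\le\bar m\le1-\eta$ for a fixed $\eta\in(0,1/2)$, we leave $m$ unrestricted.

The model under evaluation is fixed and may be misspecified. Its prediction is a strictly increasing function of a score
\[
Z=Z_1+\dots+Z_p ,
\]
whose components $Z_j$ are known functions of $X$. This covers logistic regression, generalized additive models and point scores. A component may involve a block of predictors.

Study $s\in\{1,\dots,K\}$ has $n_s$ independent participants, and $N=\sum_{s=1}^K n_s$. It records $Y$ and a subvector $V_s$ of $X$, from which the components $Z_j$, $j\in A_s$, can be computed. We call $(A_1,\dots,A_K)$ the design. The law of $V_s$ in study $s$ has a density $q_s(V_s)$ with respect to its target law. Write $\E_s=\E[\,\cdot\,|V_s]$. We use the following assumptions.
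\begin{enumerate}
\item[A1] Exchangeability given recorded covariates. In study $s$, the probability that $Y=1$ given $V_s$ is $\E_s m$.
\item[A2] Positivity. The weights $w_s=1/q_s$ are bounded by a constant $W\geq1$.
\item[A3] Independent components. Under $P$, the variables $Z_1,\dots,Z_p$ are independent. Moreover, if $Z'$ is an independent copy of $Z$ and $D=Z-Z'$, then for some $L\ge2$,
\begin{equation}\label{eq:L}
\E|D|^{1/2}\le L,\qquad \E\big[|D|^{-1/2}I(D\ne0)\big]\le L .
\end{equation}
\end{enumerate}
Assumption A1 holds if $m$ is common to all populations and selection into each study depends only on what it records. The missing predictors may be arbitrarily strong. Condition \eqref{eq:L} holds for every integrable score that has a bounded density or is lattice valued, and only $\log L$ enters our bounds. Independence is relaxed in Section~\ref{sec:dep}.

Some structure on the score is necessary. If the score were the product of $p$ independent uniform signs, then studies missing one sign each could not distinguish an AUC of zero from an AUC of one.

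Let $r(X)=\frac12\E[\sign(Z-Z')|X]$ be the centered rank of the score, and put $\theta(f)=\E[mf]$. Counting ties as one half, the AUC and the sensitivity at a cut-point $z_0$ are
\begin{equation}\label{eq:rank}
\psi_{auc}=\frac12+\frac{\theta(r)}{\bar m(1-\bar m)},\qquad
\psi_{sens}=\frac{\theta\{I(Z>z_0)\}}{\bar m}.
\end{equation}
The first formula is the classical rank-sum identity. It holds because $\bar m(1-\bar m)(2\psi_{auc}-1)=\E[m(X)\{1-m(X')\}\sign D]$ and the term containing $m(X)m(X')$ vanishes by symmetry. Below, $\varphi(t)=\E e^{itZ}$, and $c,C$ are positive constants that are absolute unless stated otherwise.

\section{Identifiability of measures of model performance}

We begin with a description of what the studies reveal for any score, covariate law and design. For square-integrable functions $u_s(V_s)$ of the study covariates, define
\[
\mathcal D(f)=\inf_{u}\E\Big|f-\sum_sq_su_s\Big|,\qquad
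\mathcal K(f)=\inf_u\bigg\{\E\Big|f-\sum_sq_su_s\Big|+\Big(\sum_s\frac{\E[q_su_s^2]}{n_s}\Big)^{1/2}\bigg\}.
\]
The next theorem applies the standard duality between affine estimators and two-point tests \cite{donoho,jn,psw}. Its proof is in Appendix~\ref{app:dual}.

\begin{theorem}\label{thm:dual}
Assume A1, let $f$ be bounded, let $P$ and the $q_s$ be known, and let $m$ range over all functions with values in $[0,1]$. The largest difference in $\theta(f)$ between two risk functions that give the same law of the data is
\begin{equation}\label{eq:dual}
\mathcal D(f)=\sup\{\E[\delta f]:|\delta|\le1,\ q_s\E_s\delta=0\text{ for all }s\}.
\end{equation}
The minimax root mean squared error for $\theta(f)$ lies between $\frac3{16}\mathcal K(f)$ and $\frac12\mathcal K(f)$.
\end{theorem}

Let $\Delta_{auc}$ be the largest difference in AUC between two admissible risk functions that give the same law of the data, and define $\Delta_{sens}$ likewise. These measure the uncertainty that remains with infinitely large samples. Under A2 the prevalence is identified. Thus \eqref{eq:rank} and \eqref{eq:dual}, with the pairs $(1\pm\delta)/2$ for the lower bounds, give
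\begin{equation}\label{eq:Delta}
4\mathcal D(r)\le\Delta_{auc}\le\frac2\eta\mathcal D(r),\qquad
2\mathcal D\{I(Z>z_0)\}\le\Delta_{sens}\le\frac1\eta\mathcal D\{I(Z>z_0)\}.
\end{equation}

Call a design \emph{$k$-complete} if every set of at most $k$ components is contained in some $A_s$. This holds, for instance, if each component is missing from fewer than $K/k$ studies. Our first main result is proved in Appendices~\ref{app:up} and~\ref{app:sharp}.

\begin{theorem}\label{thm:id}
Let $\kappa=1+2\cos(\pi/7)=2.8019\ldots$ and $k\geq1$. If A1--A3 hold and the design is $k$-complete, then
\[
\Delta_{auc}\le C\eta^{-1}(k+\log L)\,\kappa^{-k/2}.
\]
Conversely, there is an absolute constant $L_0$ such that, for every $k$, some score and some $k$-complete design satisfy A1--A3 with $W=1$ and $L=L_0$, and have
\[
\Delta_{auc}\ge c\,k^{-3/2}\,\kappa^{-k/2}.
\]
The lower bound holds even if the prevalence is known to be $1/2$.
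\end{theorem}

The upper bound does not involve $p$. It needs no smoothness of $m$, and the components may be discrete or skewed. For comparison, known facts about threshold functions show that the largest value of $\Delta_{sens}$ over the same settings, for $L\ge L_0$, satisfies
\begin{equation}\label{eq:sens}
c\,k^{-1/2}\le\sup\Delta_{sens}\le C\eta^{-1}\{\log(k+1)/k\}^{1/2};
\end{equation}
see Appendix~\ref{app:sharp}. Guaranteeing an uncertainty of at most $\varepsilon$ therefore takes $k\sim(2/\log\kappa)\log(1/\varepsilon)$ for the AUC, but $k$ of order at least $\varepsilon^{-2}$ for sensitivity.

The difference arises because the rank is a threshold function smoothed by the score's own distribution, so frequency $t$ enters it with the factor $\overline{\varphi(t)}$. The function $e^{itZ}$ can depend strongly on unrecorded interactions only when this factor is small. Precisely, we prove that every $\delta$ allowed in \eqref{eq:dual} satisfies
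\begin{equation}\label{eq:key}
\big|\E[\delta e^{itZ}]\big|\;|\varphi(t)|\le\kappa^{-(k+1)/2}\qquad\text{for all real }t .
\end{equation}

\section{Sampling framework}

As in \cite{source}, the data sources are sampled separately and independently. We now treat $P$ as unknown and observe $n_0\ge24$ draws of $X$ from it, without outcomes. We take the weights $w_s$ as known, as in the basic model of \cite{berrett}.

The design may be fixed or random. If it is random, then $P$ and $m$ do not depend on it, A1 and A2 hold conditionally on it, and mean squared errors are averaged over it. The following model describes studies that choose their measurements without coordination.
\begin{enumerate}
\item[A4] Random design. The studies have equal sizes, and the indicators $I(j\in A_s)$ are independent Bernoulli variables with mean $\rho\in(0,1)$.
\end{enumerate}
Missingness is still systematic, since a component is missing for a whole study or not at all. The chance that any study is complete is at most $K\rho^p$, which vanishes as $p$ grows. We write
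\[
\alpha=\frac{\log2}{\log(1/\rho)},
\]
so that $\alpha\ge1$ exactly when $\rho\ge1/2$.

\section{Estimation of measures of model performance in the target population}

Take two disjoint target subsamples of size $\nu=\lfloor n_0/2\rfloor$. Let $\widetilde\varphi_j$ and $\widehat\varphi_j$ be the empirical characteristic functions of $Z_j$ in the first and second, and put $\widehat\varphi=\prod_j\widehat\varphi_j$. For $J\subseteq\{1,\dots,p\}$, define
\[
N_J=\sum_{s:\,J\subseteq A_s}n_s,\qquad
e_J(t)=\prod_{j\in J}\{e^{itZ_j}-\widetilde\varphi_j(t)\}\prod_{j\notin J}\widetilde\varphi_j(t).
\]
Then $\sum_Je_J(t)=e^{itZ}$, which is an empirical Hoeffding decomposition. We estimate $\gamma(t)=\E[(m-\frac12)e^{itZ}]$ by averaging each term over the participants for whom it can be computed. Weights of this form appear in \cite[Proposition 7]{berrett}. With $\mathbb P_s$ denoting the average over study $s$, and $T=L^2N$, set
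\begin{equation}\label{eq:est}
\widehat\gamma(t)=\sum_sn_s\mathbb P_s\Big[w_s\,(Y-\tfrac12)\sum_{J\subseteq A_s}\frac{e_J(t)}{N_J}\Big],\qquad
\widehat\theta=\frac1\pi\int_{1/T}^{T}\Im\big\{\widehat\gamma(t)\overline{\widehat\varphi(t)}\big\}\frac{dt}t .
\end{equation}
Estimate $\bar m$ by $\frac12+N^{-1}\sum_sn_s\mathbb P_s[w_s(Y-\frac12)]$. Truncate this estimate to $[\eta,1-\eta]$ and $\widehat\theta$ to $[-1,1]$, and substitute them in \eqref{eq:rank} to obtain $\widehat\psi_{auc}$. The next two theorems are proved in Appendix~\ref{app:est}.

\begin{theorem}\label{thm:est}
Assume A1--A3 and put $\Omega=\max_J2^{-|J|}\E[1/\max(1,N_J)]$. For every $p$ and every fixed or random design,
\[
\big\{\E(\widehat\psi_{auc}-\psi_{auc})^2\big\}^{1/2}\le C\log(LN)\big(n_0^{-1/2}+\Omega^{1/2}\big),
\]
where $C$ depends only on $\eta$ and $W$. Under A4, with $C$ also depending on $\rho$, the bound is at most
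\[
C\log(LN)\big(n_0^{-1/2}+N^{-1/2}+K^{-\alpha/2}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:low}
Assume A1 and A4 with $K\ge2$ and $W=1$. For each bound below, there is a score satisfying A3 with $L=L_0$ for which every estimator has worst-case root mean squared error at least
\begin{enumerate}
\item[(a)] $c\,N^{-1/\{4(1-\rho)\}}(\log N)^{-1/2}$ for the AUC;
\item[(b)] $c\,K^{-\alpha}/\log K$ for the AUC;
\item[(c)] $c\,(\log K)^{-1/2}$ for sensitivity.
\end{enumerate}
Here $c$ depends only on $\rho$, and the estimator may know $P$ and the prevalence. The score in (a) has independent normal components, and for that score the error for sensitivity is at least $c(\log N)^{-1/2}$.
\end{theorem}

Together these results locate the threshold. Suppose $n_0\ge N$. If $\rho\ge1/2$ and $K\ge N^{1/\alpha}$, the error for the AUC is $O(N^{-1/2}\log N)$, within a logarithm of the rate with complete data. The exponent $1/\alpha$ is about $0.32$ for $\rho=0.8$ and $0.15$ for $\rho=0.9$. If $\rho<1/2$, part (a) shows that the error is polynomially larger than $N^{-1/2}$ for every number of studies. Part (c) shows that no polynomial rate is possible for sensitivity at any $\rho<1$.

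\section{Relaxing the independence assumption}\label{sec:dep}

Independence ties the smoothness of the score's distribution to the variability of its components. We can instead assume such a relation directly.
\begin{enumerate}
\item[A5] Dependent components. There are known $0<\tau\le\sigma$, and a constant $B$, such that for all real $t$ and all signs $\epsilon_j\in\{-1,1\}$,
\[
\E\exp\Big\{t\sum_j\epsilon_j(Z_j-\E Z_j)\Big\}\le e^{\sigma^2t^2/2},\qquad|\varphi(t)|\le Be^{-\tau^2t^2/2}.
\]
\end{enumerate}
Jointly normal components with a nonconstant sum satisfy A5 with $B=1$, $\tau^2=\operatorname{Var}Z$ and $\sigma^2=\max_\epsilon\operatorname{Var}(\sum_j\epsilon_jZ_j)$. If their correlations are nonnegative, however strong, then $\sigma=\tau$.

The estimator in this setting lets each group of studies correct the bias left by the previous groups. Discard target observations if needed so that $n_0\le24N$. Let $\bar Z_j$ and $\bar Z$ be means in the first target subsample, and put $y_j=e^{it(Z_j-\bar Z_j)}-1$. Regard $F_0=e^{it\bar Z}\prod_j(1+y_j)=e^{itZ}$ as a polynomial in $y$. Let $R_s$ act on such polynomials by replacing each $y_j$ with $y_jI(j\in A_s)/\rho$. Fix $\ell$ disjoint groups $\mathcal G_1,\dots,\mathcal G_\ell$ of $K'=\lfloor K/\ell\rfloor$ studies, and define
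\[
F_h=F_{h-1}-\frac1{K'}\sum_{s\in\mathcal G_h}R_sF_{h-1},\qquad
\widehat\gamma(t)=\frac1{K'}\sum_{h=1}^\ell\sum_{s\in\mathcal G_h}\mathbb P_s\big[w_s(Y-\tfrac12)R_sF_{h-1}\big].
\]
Let $\widehat\varphi$ now be the empirical characteristic function of $Z$ in the second subsample. Define $\widehat\psi_{auc}$ as before, with the integral in \eqref{eq:est} running from $1/(\sigma\sqrt\nu)$ to $\sqrt{\log\nu}/\tau$. Appendix~\ref{app:dep} proves the following result.

\begin{theorem}\label{thm:dep}
Assume A1, A2 and A5.
\begin{enumerate}
\item[(a)] If the design is $k$-complete, $k\geq1$, then $\Delta_{auc}\le Ck\,(1+2\tau^2/\sigma^2)^{-k/2}$.
\item[(b)] If A4 holds and $1\le\ell\le K$ is an integer with $\rho^\ell\ge\sigma^2/(\sigma^2+\tau^2)$, then
\[
\big\{\E(\widehat\psi_{auc}-\psi_{auc})^2\big\}^{1/2}\le C\log(2N)\big(n_0^{-1/2}+N^{-1/2}+K^{-\ell/2}\big).
\]
\end{enumerate}
The constants depend only on $\eta,W,B,\sigma/\tau$ and $\ell$.
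\end{theorem}

For normal components with nonnegative correlations, the condition in (b) is $\ell\le\alpha$. By Theorem~\ref{thm:low}(a), the threshold for this class is again exactly $\rho=1/2$.

\section{Discussion}

Studies that cannot compute a risk score can still determine its AUC in a target population, nearly as well as complete studies can. They cannot in general do the same for sensitivity. A precise estimate of sensitivity from such data may therefore owe its precision to an imputation or outcome model. For a given score and design, Theorem~\ref{thm:dual} says how much precision the data alone support.

The results have limitations. The lower bounds concern the worst case and use many predictors, so a particular model may be easier to evaluate. The base $\kappa$ and the threshold $1/2$ are sharp, but the exponent of $K$ is determined only within a factor of two. We do not claim that the constants in Theorem~\ref{thm:dep} are optimal for general $\sigma/\tau$. The estimation bounds take the participation weights as known, although the identification results do not need this. We have not optimized multiplicative constants or studied the estimators numerically.

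\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Duality and a two-point bound}\label{app:dual}

For a real function $\delta(X)$ with $|\delta|\le1$, put $\mathcal I(\delta)=\sum_sn_s\E[q_s(\E_s\delta)^2]$. Let $p_\pm$ be the densities of the data under $m_\pm=\frac12\pm\delta/4$. One participant of study $s$ has Hellinger affinity
\[
\E\big[q_s\{1-(\E_s\delta)^2/4\}^{1/2}\big]\ge1-\E[q_s(\E_s\delta)^2]/4 .
\]
Given the design, the affinity of all the data is therefore at least $1-\mathcal I(\delta)/4$.

Suppose a parameter takes values $2a$ apart under $m_\pm$. Pointwise minimization shows that the average of the two mean squared errors of any estimator is at least $2a^2\int p_+p_-/(p_++p_-)$. By the Cauchy--Schwarz inequality this is at least $a^2(\int\sqrt{p_+p_-})^2$. Hence the worst-case root mean squared error is at least
\begin{equation}\label{eq:lecam}
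a\,\E_{\rm design}\max\{0,1-\mathcal I(\delta)/4\}.
\end{equation}
If $\E\delta=0$, both prevalences are $1/2$. In that case $a=|\E[\delta r]|$ for the AUC and $a=\frac12|\E[\delta I(Z>z_0)]|$ for sensitivity.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:dual}:}
Two risk functions give the same law of the data exactly when their difference $\delta$ has $q_s\E_s\delta=0$ for all $s$. Every such $\delta$ with $|\delta|\le1$ is the difference of $(1\pm\delta)/2$. These functions form the unit ball of the annihilator of the subspace $\{\sum_sq_su_s\}$ of $L^1(P)$. The Hahn--Banach theorem gives \eqref{eq:dual}.

Write $\|u\|^2=\sum_s\E[q_su_s^2]/n_s$. The estimator $\frac12\E f+\sum_s\mathbb P_s[u_s(Y-\frac12)]$ has bias $-\E[(m-\frac12)(f-\sum_sq_su_s)]$ and variance at most $\|u\|^2/4$. This gives the upper bound. The unit ball of $L^\infty(P)$ is weak-star compact, so Sion's minimax theorem gives
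\[
\mathcal K(f)=\sup_{|\delta|\le1}\inf_u\Big\{\E[\delta f]-\sum_s\E[q_su_s\E_s\delta]+\|u\|\Big\}
=\sup\{\E[\delta f]:|\delta|\le1,\ \mathcal I(\delta)\le1\}.
\]
The lower bound follows from \eqref{eq:lecam} with $a=|\E[\delta f]|/4$. \qed

\section{The upper bound in Theorem \ref{thm:id}}\label{app:up}

\begin{lemma}\label{lem:fourier}
If \eqref{eq:L} holds, $\delta(X)$ is real with $|\delta|\le1$, and $T\ge1$, then
\[
\bigg|\E[\delta r]-\frac1\pi\int_{1/T}^T\Im\big\{\E[\delta e^{itZ}]\,\overline{\varphi(t)}\big\}\frac{dt}t\bigg|\le CLT^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $\sign x=\frac2\pi\int_0^\infty\sin(tx)\,dt/t$. For $x\ne0$, the parts of this integral below $1/T$ and above $T$ are bounded by $C\min(1,|x|/T)$ and $C\min\{1,1/(T|x|)\}$. Their sum is at most $CT^{-1/2}(|x|^{1/2}+|x|^{-1/2})$. Both parts vanish at $x=0$. Set $x=D$, multiply by $\delta/2$ and take expectations.
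\end{proof}

Write $\langle\cdot\rangle$ for the average over the circle $|\zeta|=1$. If $G$ is holomorphic near the closed unit disc and vanishes to order $d$ at $\lambda\in(0,1)$, then Jensen's formula gives
\begin{equation}\label{eq:jensen}
|G(0)|\le\lambda^d\exp\langle\log|G|\rangle .
\end{equation}
We also use the function
\begin{equation}\label{eq:M}
M(\zeta)=\frac{(1-\lambda^2)\zeta}{\lambda(1-\lambda\zeta)},\qquad\text{for which}\quad M(0)=0,\quad M(\lambda)=1,\quad\langle|M|^2\rangle=\lambda^{-2}-1 .
\end{equation}
In this appendix and the next, $\lambda=\kappa^{-1/2}$. Since $2\cos(\pi/7)$ is a root of $x^3-x^2-2x+1$, we have $(\kappa-2)^2=1-1/\kappa$. For $|\omega|=1$ and $y=1-\Re\omega$, we have $|\omega-1+\lambda^2|^2=\lambda^4+2(1-\lambda^2)y$. Combining these identities,
\begin{equation}\label{eq:square}
(1+y)^2-\kappa|\omega-1+\lambda^2|^2=\{y-(\kappa-2)\}^2 .
\end{equation}
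The functions in the next lemma have the classical form of extremal functions for interpolation in $H^1$ \cite[Chapter 8]{duren}.

\begin{lemma}\label{lem:disc}
For each $\omega$ with $|\omega|=1$, there is a function $a_\omega$ with
\[
a_\omega(0)=\omega,\qquad a_\omega(\lambda)=1,\qquad\langle|a_\omega|\rangle\le2-\Re\omega .
\]
It is a polynomial of degree at most two divided by $(1-\lambda\zeta)^2$, with coefficients bounded and measurable in $\omega$.
\end{lemma}

\begin{proof}
Let $\omega=e^{i\vartheta}$ with $-\pi<\vartheta\le\pi$. Put $x=\cos(\vartheta/2)$ and $y=1-\Re\omega=2(1-x^2)$.

Suppose first that $x\ge\kappa-2$. Take $a_\omega=\{e^{i\vartheta/2}+(1-e^{i\vartheta/2})M\}^2$. By \eqref{eq:M} it has the required values, and
\[
\langle|a_\omega|\rangle=1+2(1-x)(\kappa-1)\le1+2(1-x)(1+x)=1+y .
\]

Now suppose that $x<\kappa-2$. Write $u=\lambda^2$ and $1-u-\omega=\Lambda\xi$, with $\Lambda>0$ and $|\xi|=1$. Direct calculation gives
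\[
\Lambda^2=(2-u)^2-4(1-u)x^2,\qquad 2\Re(\xi\bar\omega)=-\Lambda-u(2-u)/\Lambda .
\]
Define a real number $A$ and the function $a_\omega$ by
\[
\lambda A=(1-u)\Lambda-2u\Re(\xi\bar\omega)=\Lambda+\frac{u^2(2-u)}\Lambda,\qquad
a_\omega(\zeta)=\frac{\omega+A\xi\zeta+\xi^2\bar\omega\zeta^2}{(1-\lambda\zeta)^2}.
\]
Then $a_\omega(0)=\omega$. At $\zeta=\lambda$ the numerator is $(1-u)(\omega+\Lambda\xi)=(1-u)^2$, so $a_\omega(\lambda)=1$.

Because $x<\kappa-2<0.81<1-u/2$, we have $\Lambda\ge\lambda(2-u)$. Therefore
\[
\lambda\Lambda(A-2)=\{\Lambda-\lambda(2-u)\}(\Lambda-\lambda u)\ge0 .
\]
On the unit circle the numerator of $a_\omega$ equals $\xi\zeta\{A+2\Re(\xi\bar\omega\zeta)\}$, and the expression in braces is nonnegative since $A\ge2$. The Poisson integral formula now gives
\[
\langle|a_\omega|\rangle=\frac{A+2\lambda\Re(\xi\bar\omega)}{1-u}=\frac\Lambda\lambda .
\]
By \eqref{eq:square}, this is at most $1+y$.
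\end{proof}

\noindent\textbf{Proof of \eqref{eq:key} and of the upper bound:}
Let $|\delta|\le1$ and $\E_s\delta=0$ for all $s$. By $k$-completeness, $\delta$ is orthogonal to every bounded function of at most $k$ components. Fix $t$, and multiply $e^{itZ_j}$ by a constant of modulus one to obtain $\omega_j$ with $x_j=\E\omega_j\in[0,1]$. Consider
\[
G(\zeta)=\E\Big[\delta\prod_ja_{\omega_j}(\zeta)\Big].
\]
This function is holomorphic near the closed disc, and $|G(0)|=|\E[\delta e^{itZ}]|$.

Write each factor as $1+(a_{\omega_j}-1)$ and expand. Terms containing at most $k$ factors $a_{\omega_j}-1$ contribute zero, and each such factor vanishes at $\lambda$. So $G$ vanishes to order at least $k+1$ at $\lambda$. By independence, $|G(\zeta)|\le\prod_j\E|a_{\omega_j}(\zeta)|$. Inequality \eqref{eq:jensen}, concavity of the logarithm and Lemma~\ref{lem:disc} give
\[
|G(0)|\le\lambda^{k+1}\prod_j\E\langle|a_{\omega_j}|\rangle\le\lambda^{k+1}\prod_j(2-x_j).
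\]
Since $|\varphi(t)|=\prod_jx_j$ and $x(2-x)\le1$, this proves \eqref{eq:key}. Lemma~\ref{lem:fourier} with $T=L^2\kappa^k$ then gives $|\E[\delta r]|\le C(k+\log L)\kappa^{-k/2}$. Apply \eqref{eq:dual} and \eqref{eq:Delta}. \qed

\section{Sharpness}\label{app:sharp}

We first show that one additional predictor can make the AUC respond to a single chosen frequency. Throughout, $L_0$ is an absolute constant large enough for all our examples.

\begin{lemma}\label{lem:isolate}
Let $0<2\varepsilon<t_0\le\pi$. Let $Q$ and $g$ be real random variables with $\E|Q|\le1/\varepsilon$ and $|g|\le1$, and put $H(t)=\E[ge^{itQ}]\E[e^{-itQ}]$. Suppose that $H_0\neq0$ and $|H(t)-H_0|\le|H_0|/2$ for $|t-t_0|\le\varepsilon$. Then there are a variable $U$ independent of $(Q,g)$ and a real function $\chi$ with $|\chi|\le1$ such that the score $Z=\varepsilon(Q+U)$ satisfies \eqref{eq:L} with $L=L_0$, and
\[
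|\E[\chi(U)\,g\,r]|\ge c\,\varepsilon|H_0| .
\]
\end{lemma}

\begin{proof}
The Fej\'er density $f(u)=(1-\cos\varepsilon u)/(\pi\varepsilon u^2)$ has characteristic function $\Lambda(t)=\max(0,1-|t|/\varepsilon)$. Give $U$ the density $f(u)(1+\frac12\cos t_0u)$. The density of $\varepsilon U$ is bounded by $C\min(1,u^{-2})$, and $\E|\varepsilon Q|\le1$, so \eqref{eq:L} holds with an absolute constant.

For the moment take the complex function $\chi(u)=e^{-it_0u}/(2+\cos t_0u)$. Then
\[
\E[\chi(U)e^{itU}]=\tfrac12\Lambda(t-t_0),\qquad
\E e^{-itU}=\Lambda(t)+\tfrac14\Lambda(t-t_0)+\tfrac14\Lambda(t+t_0).
\]
Their product is $\Lambda(t-t_0)^2/8$. The sign of $x$ is the bounded pointwise limit of $(i\pi)^{-1}\int_{1/T<|t|<T}e^{itx}\,dt/t$, and ranks do not depend on scale. Hence
\[
\E[\chi(U)\,g\,r]=\frac1{16\pi i}\int_{t_0-\varepsilon}^{t_0+\varepsilon}\Lambda(t-t_0)^2H(t)\frac{dt}t .
\]
On this interval $\Re\{H(t)/H_0\}\ge1/2$, so the modulus is at least $c\varepsilon|H_0|$. Replace $\chi$ by its real or imaginary part.
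\end{proof}

\noindent\textbf{Proof of the lower bound in Theorem \ref{thm:id}:}
An example for one value of $k$ serves for all smaller values, so we may take $d=k+1$ large.

\emph{Choice of frequency.} We use the point of equality in \eqref{eq:square}. Put $y=\kappa-2$, $t_0=\arccos(1-y)$, $\omega=e^{it_0}$, and
\[
v=\frac{\omega-1+\lambda^2}{1+y},\qquad\beta=1+y-2\Re v .
\]
Then $|v|=\lambda$ by \eqref{eq:square}, and $\beta>1$ because $\Re v<0$. Moreover,
\begin{equation}\label{eq:saddle}
v(\beta+v)=(1+y)v-|v|^2=\omega-1 .
\end{equation}

\emph{A Poisson example.} Let $Q$ be Poisson with mean $\mu=d/\beta$. For integers $x\geq0$ put
\[
g(x)=\big\langle\zeta^{x-d}\exp\{\mu(\zeta^{-1}-\zeta)\}\big\rangle .
\]
This Bessel coefficient is real, and $|g|\le1$ since the integrand has modulus one. For complex $a$,
\begin{align*}
\E[g(Q)a^Q]&=e^{-\mu}\big\langle\zeta^{-d}e^{\mu(a-1)\zeta+\mu/\zeta}\big\rangle
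=e^{-\mu}\sum_{l\ge0}\frac{\mu^{d+2l}(a-1)^{d+l}}{l!\,(d+l)!}\\
&=e^{-\mu}(a-1)^{d/2}I_d(dz),\qquad z=2\sqrt{a-1}/\beta ,
\end{align*}
where $I_d$ is the modified Bessel function. The zero of order $d$ at $a=1$ shows that $g(Q)$ is orthogonal to all polynomials in $Q$ of degree at most $k$.

Debye's expansion \cite{dlmf} states that, uniformly on compact subsets of $\Re z>0$ and with principal roots,
\[
I_d(dz)=\frac{1+O(1/d)}{\sqrt{2\pi d}\,(1+z^2)^{1/4}}\bigg(\frac{z\,e^{\sqrt{1+z^2}}}{1+\sqrt{1+z^2}}\bigg)^d .
\]
In a fixed neighborhood of $t_0$, it follows that
\[
H(t)=\E[g(Q)e^{itQ}]\E[e^{-itQ}]=\{1+O(1/d)\}\,d^{-1/2}\,b_1(t)\,b_2(t)^d,
\]
where $b_1$ and $b_2$ are smooth, do not vanish, and do not depend on $d$.

At $a=\omega$, equation \eqref{eq:saddle} gives $\sqrt{1+z^2}=1+2v/\beta$, whose real part is $(1+y)/\beta>0$. It also gives $z\sqrt{\omega-1}/(1+\sqrt{1+z^2})=v$. Since $|\E e^{-it_0Q}|=e^{-\mu y}$,
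\[
|b_2(t_0)|=e^{-1/\beta}\,|v|\,e^{(1+y)/\beta}\,e^{-y/\beta}=\lambda .
\]
Thus $|H(t_0)|\ge cd^{-1/2}\lambda^d$. With $\varepsilon=c_0/d$ for a small absolute $c_0\le1$, we also have $|H(t)-H(t_0)|\le|H(t_0)|/4$ for $|t-t_0|\le\varepsilon$ and all large $d$.

\emph{Passage to binary predictors.} Fix $d$, and let $\varpi$ be the Poisson mass function. Truncate the signed mass function $g\varpi$ at a large integer. Then restore its $d$ vanishing moments by changing the masses at $0,\dots,d-1$. This is a fixed invertible Vandermonde system, so the changes tend to zero as the truncation point grows. We obtain a finitely supported $h$ that annihilates polynomials of degree at most $k$, satisfies $|h|\le2\varpi$, and is arbitrarily close to $g\varpi$ in total variation.

Now let $\widetilde Q=\xi_1+\dots+\xi_n$, where the $\xi_j$ are independent Bernoulli variables with mean $\mu/n$. For large $n$, its mass function $\varpi_n$ is at least $\varpi/2$ on the support of $h$. Hence $\widetilde g=h/(4\varpi_n)$ is bounded by one. The function $H$ belonging to $(\widetilde Q,\widetilde g(\widetilde Q))$ can be made uniformly as close as we wish to one quarter of the Poisson function $H$. Lemma~\ref{lem:isolate} therefore applies with $H_0=H(t_0)/4$. It gives a score with the $n+1$ independent components $\varepsilon\xi_1,\dots,\varepsilon\xi_n,\varepsilon U$, and a function $\delta=\chi(U)\widetilde g(\widetilde Q)$ with
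\[
|\E[\delta r]|\ge c\,d^{-3/2}\lambda^d .
\]
For $|J|\le k$, the conditional mean of $\prod_{j\in J}\xi_j$ given $\widetilde Q$ is a polynomial of degree $|J|$. So $\widetilde g(\widetilde Q)$ is orthogonal to all functions of $k$ of the $\xi_j$, and $\delta$ has conditional mean zero given any $k$ components. Take one study, with $q_s=1$, for each set of $k$ components. The risk functions $(1\pm\delta)/2$ give the same law of the data, have prevalence $1/2$, and have AUCs $4|\E[\delta r]|$ apart. \qed

\medskip\noindent\textbf{Proof of \eqref{eq:sens}:}
Let $f=I(Z>z_0)$, and let $f_\varepsilon$ be its conditional mean after each component is independently resampled with probability $\varepsilon$. Peres's theorem, in its form for product distributions \cite{peres,bow}, states that this resampling changes $f$ with probability at most $C\sqrt\varepsilon$. Thus $\E|f-f_\varepsilon|\le C\sqrt\varepsilon$. Resampling multiplies Hoeffding terms of order $l$ by $(1-\varepsilon)^l$, so $|\E[\delta f_\varepsilon]|\le(1-\varepsilon)^{k+1}$ for $\delta$ as in \eqref{eq:dual}. Take $\varepsilon=\log(k+1)/(k+1)$.

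For the lower bound, let $p\in\{k+1,k+2\}$ be odd and let $\xi_1,\dots,\xi_p$ be independent uniform signs. Take $Z=p^{-1/2}\sum_j\xi_j$ and $\delta=\prod_j\xi_j$, and let study $s$ omit only $\xi_s$. The variable $D$ has variance two, lattice spacing $2p^{-1/2}$ and atoms of size at most $Cp^{-1/2}$, so \eqref{eq:L} holds with $L_0$. An alternating binomial sum gives
\begin{equation}\label{eq:maj}
|\E[\delta I(Z>0)]|=2^{-p}\binom{p-1}{(p-1)/2}\ge cp^{-1/2}.
\end{equation}
Both bounds now follow from \eqref{eq:Delta}. \qed

\section{Rates of estimation}\label{app:est}

\noindent\textbf{Proof of Theorem \ref{thm:est}:}
Fix $t$ and put $v_j=1-|\E e^{itZ_j}|^2$. The $\widehat\varphi_j$ are independent by A3. Hence $\widehat\varphi$ is unbiased, and
\begin{equation}\label{eq:phi}
\E|\widehat\varphi|^2=\prod_j\{1-(1-\nu^{-1})v_j\},\qquad
\E|\widehat\varphi-\varphi|^2=\sum_{J\ne\emptyset}\nu^{-|J|}\prod_{j\in J}v_j\prod_{j\notin J}(1-v_j)\le\frac1\nu .
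\end{equation}
Given the target sample and the design, A1 shows that $\widehat\gamma$ has bias $-\E[(m-\frac12)\sum_{J:N_J=0}e_J]$. By A2 its variance is at most $\frac W4\sum_sn_s\E|\sum_{J\subseteq A_s}e_J/N_J|^2$.

Now average also over the first target subsample. The vectors $(\widetilde\varphi_j,\,e^{itZ_j}-\widetilde\varphi_j)$ are independent over $j$, with second-moment matrices
\[
\begin{pmatrix}1-v_j&0\\0&v_j\end{pmatrix}+\frac{v_j}\nu\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
\preceq\begin{pmatrix}1-v_j+2v_j/\nu&0\\0&v_j(1+2/\nu)\end{pmatrix}.
\]
Tensor products preserve this ordering of positive semidefinite matrices. So for real numbers $a_J$,
\[
\E\Big|\sum_Ja_Je_J\Big|^2\le\sum_Ja_J^2\,p_J,\qquad
p_J=\prod_{j\in J}v_j(1+2/\nu)\prod_{j\notin J}(1-v_j+2v_j/\nu).
\]
Apply this to the bias and the variance, and put $\omega_J=\E[1/\max(1,N_J)]$. We get
\[
\E|\widehat\gamma-\gamma|^2\le\frac W4\sum_Jp_J\,\omega_J .
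\]
Let $b=(2\nu-3)/(\nu+2)$. Then $\sum_Jp_Jb^{|J|}=\prod_j\{1+(1-\nu^{-1})v_j\}$. By \eqref{eq:phi}, the product of this sum with $\E|\widehat\varphi|^2$ is at most one. Since $\widehat\gamma$ and $\widehat\varphi$ are independent,
\[
\E|(\widehat\gamma-\gamma)\widehat\varphi|^2\le\frac W4\max_Jb^{-|J|}\omega_J\le\frac W4\big(e^4\Omega+\nu^{-1}\big).
\]
The last step uses $\nu\ge12$. For $|J|\le\nu$ we have $(2/b)^{|J|}\le e^4$, and for $|J|>\nu$ we have $b^{-|J|}\le(2/3)^\nu\le1/\nu$.

With \eqref{eq:phi} and $|\gamma|\le1/2$, this shows that $\widehat\gamma\overline{\widehat\varphi}$ estimates $\gamma\overline\varphi$ with root mean squared error at most $C\sqrt W(\Omega^{1/2}+\nu^{-1/2})$, for every $t$. Integrate by Minkowski's inequality, and apply Lemma~\ref{lem:fourier} with $\delta=m-\frac12$, noting that $\E r=0$. The truncation error is at most $CN^{-1/2}$, and $\Omega\ge1/N$ by the choice $J=\emptyset$. The prevalence estimate has mean squared error at most $W/(4N)$, and \eqref{eq:rank} is Lipschitz on the truncated range. This proves the first bound.

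Under A4, the number $K_J$ of studies that record $J$ is binomial with parameters $K$ and $x=\rho^{|J|}$, and $2^{-|J|}=x^\alpha$. Since $\E[I(K_J\ge1)/K_J]\le2\E[1/(1+K_J)]\le2/(Kx)$,
\[
\Omega\le\sup_{0<x\le1}x^\alpha\Big[e^{-Kx}+\min\Big\{1,\frac2{Nx}\Big\}\Big]
\le C\big(K^{-\alpha}+N^{-\min(\alpha,1)}\big).
\]
As $N\ge K$, the second bound follows. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:low}:}
In each example $V_s=(Z_j:j\in A_s)$ and $\E\delta=0$, and we apply \eqref{eq:lecam}.

For (a), let the $Z_j$ be independent $N(0,1/p)$. Take $\delta=\sin(tZ)$ with $t^2=\log(2N)/(1-\rho)$. Then $|\E_s\delta|\le\exp\{-t^2(p-|A_s|)/(2p)\}$, so
\[
\E_{\rm design}\,\mathcal I(\delta)\le N\{\rho+(1-\rho)e^{-t^2/p}\}^p\longrightarrow Ne^{-(1-\rho)t^2}=\tfrac12\qquad(p\to\infty).
\]
Choose $p$ so that this mean is at most one. Let $\Phi$ be the standard normal distribution function. Analytic continuation of $\E[\Phi(Z)e^{aZ}]=e^{a^2/2}\Phi(a/\sqrt2)$ and $\E[I(Z>0)e^{aZ}]=e^{a^2/2}\Phi(a)$ gives
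\[
\E[\delta r]=\frac{e^{-t^2/2}}{\sqrt{2\pi}}\int_0^{t/\sqrt2}e^{x^2/2}dx,\qquad
\E[\delta I(Z>0)]=\frac{e^{-t^2/2}}{\sqrt{2\pi}}\int_0^te^{x^2/2}dx .
\]
Since $\int_0^ye^{x^2/2}dx\ge(e^{y^2/2}-1)/y$, these are at least $ce^{-t^2/4}/t$ and $c/t$. This proves (a) and the last assertion of the theorem.

For (b) and (c), let $n$ be the smallest positive odd integer with $K\rho^n\le1/2$. Then $n\le C\log K$ and $2^{-n}\ge cK^{-\alpha}$. Let $Q$ be the sum and $g$ the product of $n$ independent uniform signs. With probability at least $1/2$, no study records all the signs. On that event $\mathcal I(\delta)=0$ whenever $\delta$ is $g$ times a function of other independent components. Part (c) follows from \eqref{eq:maj}.

For (b), apply Lemma~\ref{lem:isolate} with $H(t)=(i\sin t\cos t)^n$, $t_0=\pi/4$, $\varepsilon=1/(4n)$ and $H_0=(i/2)^n$. Its hypothesis holds because $1-\cos^n(2\varepsilon)\le2n\varepsilon^2<1/2$. It gives $|\E[\delta r]|\ge c2^{-n}/n$. \qed

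\section{Dependent components}\label{app:dep}

\noindent\textbf{Proof of Theorem \ref{thm:dep}:}
For (a), center the components and rescale so that $\sigma=1$. By A5, $D$ has variance at most two and density at most $B^2/\tau$. So \eqref{eq:L} holds with $L\le C$.

Let $\delta$ be as in \eqref{eq:dual}. All moments of the components are finite, and for $l\le k$ the power $Z^l$ is a sum of functions of at most $k$ components. Hence the entire function $G(z)=\E[\delta e^{izZ}]$ vanishes to order at least $k+1$ at zero, a device also used in \cite{kw}. By A5, $|G(z)|\le\exp\{(\Im z)^2/2\}$.

Take $\lambda^{-2}=1+2\tau^2$ in \eqref{eq:M}. Since $\langle M^2\rangle=0$, we have $\langle(\Im M)^2\rangle=\tau^2$. Applying \eqref{eq:jensen} to $\zeta\mapsto G(t-tM(\zeta))$ gives
\[
|G(t)|\le\lambda^{k+1}e^{\tau^2t^2/2},\qquad\text{so}\qquad|G(t)\varphi(t)|\le B\lambda^{k+1}.
\]
Lemma~\ref{lem:fourier} with $T=L^2\lambda^{-2k}$ and \eqref{eq:Delta} prove (a).

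For (b), first fix $t$, $\bar Z$ and the values $y_j$, and take expectations over the design. The operators $R_s$ commute, are independent, and preserve multilinear polynomials. They satisfy $\E R_sF=F$ for every such polynomial $F$. Therefore, for any $s_h\in\mathcal G_h$,
\[
\E\Big|F-\frac1{K'}\sum_{s\in\mathcal G_h}R_sF\Big|^2\le\frac1{K'}\E|R_{s_h}F|^2 .
\]
Apply this to one group at a time, conditioning on the others. With $\Gamma_h=\E|R_{s_1}\cdots R_{s_h}F_0|^2$, we obtain
\[
\E|F_\ell|^2\le(K')^{-\ell}\,\Gamma_\ell,\qquad\E|R_{s_h}F_{h-1}|^2\le(K')^{-(h-1)}\,\Gamma_h .
\]
The composition $R_{s_1}\cdots R_{s_h}$ multiplies the $y_j$ by independent variables with mean one and variance $\rho^{-h}-1\le\tau^2/\sigma^2$. Since $|1+y_j|=1$ and $1+x^2\le\cosh(\sqrt2x)$,
\[
\Gamma_h=\prod_j\{1+(\rho^{-h}-1)|y_j|^2\}\le\prod_j\cosh\big\{\sqrt2\,(\tau/\sigma)\,t\,(Z_j-\bar Z_j)\big\}.
\]
The last product is the average of $\exp\{\sqrt2(\tau/\sigma)t\sum_j\epsilon_j(Z_j-\bar Z_j)\}$ over all signs. By A5, its mean over $X$ and the first subsample is at most $\exp\{\tau^2t^2(1+1/\nu)\}$. When $\tau^2t^2\le\log\nu$, this is at most $2e^{\tau^2t^2}$.

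The recursion for $F_h$ telescopes, so the conditional bias of $\widehat\gamma$ is $-\E[(m-\frac12)F_\ell]$. Bounding the conditional variance by A2, and using $n_s=N/K$, gives
\[
\E|\widehat\gamma-\gamma|^2\le\frac12e^{\tau^2t^2}\Big\{(K')^{-\ell}+\frac{W\ell K}{NK'}\Big\}\le Ce^{\tau^2t^2}\big(K^{-\ell}+N^{-1}\big).
\]
On the same range of $t$, we have $\E|\widehat\varphi-\varphi|^2\le1/\nu$ and $\E|\widehat\varphi|^2\le(B^2+1)e^{-\tau^2t^2}$. Since $\widehat\gamma$ and $\widehat\varphi$ are independent, $\widehat\gamma\overline{\widehat\varphi}$ has root mean squared error at most $C(K^{-\ell/2}+N^{-1/2}+\nu^{-1/2})$. Integration against $dt/t$ multiplies this by at most $C\log(2N)$.

Finally, letting $T\to\infty$ in Lemma~\ref{lem:fourier} gives $\theta(r)=\pi^{-1}\int_0^\infty\Im(\gamma\overline\varphi)\,dt/t$. Also $|\Im(\gamma\overline\varphi)|\le\min(\sigma t,Be^{-\tau^2t^2/2})$, so the two omitted ranges of integration contribute at most $C\nu^{-1/2}$. The passage from $\widehat\theta$ to $\widehat\psi_{auc}$ is the same as in Theorem~\ref{thm:est}. \qed

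\end{document}
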